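\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\ii}{\mathrm i}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Horizon-Uniform Sensitivity of Stationary Pontryagin Branches\\
near Generic, Possibly Nonhyperbolic, Steady Extremals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smooth finite-horizon discrete-time Pontryagin systems near an
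interior steady extremal, and allow the linearized state--costate map to have
$k$ pairs of eigenvalues on the unit circle. We assume that the reduction to
this map is regular, that the unit eigenvalues are simple and nonresonant up to
order four, that the Birkhoff twist is nonsingular, and that the endpoint
conditions are transversal. These assumptions hold on an open dense set of
Taylor coefficients, whereas the hyperbolic case $k=0$ is not dense. Under
them, for every small $\varepsilon$ and every horizon $T\ge K\varepsilon^{-2}$,
there is a stationary branch of size $O(\varepsilon)$ whose data radius,
isolation radius, Lipschitz constant, and quadratic remainder bound do not
depend on $T$. For smooth data and long horizons, this extends the main theorem
of Huang and Song beyond hyperbolicity. If $k\ge1$, a change in the gradient of
the terminal reward reaches the initial control and costate with a factor
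$O(1/(\varepsilon^2T))$, the initial costate attains this order, and there are
at least $c(\varepsilon^2T)^k$ such branches. A scalar example shows that the
decay rate, the horizon threshold, and the count are sharp for $k=1$, and that
the twist condition cannot be omitted. No optimality of the branches is claimed.
\end{abstract}

\section{Introduction}\label{sec:intro}
Continuation and shooting methods follow a solution of the Pontryagin
boundary-value problem while the initial state and the terminal reward vary.
For long horizons $T$, one needs to know whether the admissible variations
shrink, and whether the sensitivity constants grow, as $T$ increases.

\citet{HS} show that neither happens near a steady extremal at which the
state--costate map is hyperbolic and the endpoint conditions are transversal.
Their main result, Theorem~5.1, gives a locally unique stationary branch with a
uniform data radius, a uniform Lipschitz estimate, and a quadratic remainder.
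Their Theorem~5.5 shows that the terminal reward has an exponentially small
effect on the initial control. However, the state--costate map is symplectic,
so a simple eigenvalue on the unit circle stays there under perturbation.
Hyperbolicity therefore excludes an open set of problems. In that set the
linearized boundary-value problem can be singular for infinitely many horizons.

Four lines of work are related to ours. First, \citet{NA} and \citet{SAZ} obtain
exponential decay of sensitivity from uniform second-order and regularity
conditions. \citet{PCG} recently gave a steady-state certificate for a locally
optimal branch with an explicit uniform radius. These results bound the inverse
of the linearized optimality system at the reference, which is impossible in
the example just mentioned. Second, the nonlinear turnpike theorems of
\citet{TZ} and \citet{SZ} rest on a hyperbolic equilibrium, and the
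terminal-penalty estimates of \citet{KP} concern exponentially stabilized
problems; our branches keep oscillating. Third, \citet{PS} and \citet{FLT}
analyze loss of hyperbolicity in linear-quadratic problems, and \citet{Mi} uses
a center manifold to approximate extremals near a bifurcation; here the
nonlinearity itself supplies the horizon-uniform bounds. Fourth, our tools come
from Hamiltonian dynamics. The use of twist to produce long orbits near an
elliptic point goes back to the periodic-orbit theorem of \citet{BL}; see
\citet{Mo77}. The combination of twist and transversality near partially
hyperbolic tori is the transversality--torsion mechanism of \citet{CG}. Our
boundary layers follow the method of \citet{Sh}; see \citet{BN} for a version
with center directions and \citet{GSS} for weighted norms in control. The
invariant torus theorem and one Lagrangian intersection theorem are quoted from
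the literature. We know of no earlier horizon-uniform sensitivity theorem at
steady extremals with elliptic eigenvalues.

We ask how much of the theorem of Huang and Song survives at a typical steady
extremal. Our assumptions, (A1)--(A4) below, are regularity, nonresonance,
twist, and endpoint transversality. First, under these assumptions we construct
stationary branches with horizon-uniform existence, isolation, Lipschitz, and
remainder estimates, for any number $k$ of elliptic pairs
(Theorem~\ref{thm:main}). Second, we show that for $k\ge1$ the influence of the
terminal reward on the initial costate has exact order $1/T$ along these
branches, and that their number grows at least like $T^k$. Third, we prove that
the assumptions are open and dense for all state and control dimensions
(Theorem~\ref{thm:generic}). Fourth, an exactly solvable family shows the
limits of these conclusions (Proposition~\ref{prop:sharp}).

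For $k\ge1$ we do not continue the steady trajectory. We follow a small
invariant torus instead. Because of the twist, a change of order $1/T$ in the
initial actions changes the final phases by order one. The terminal condition
can thus be met at almost no cost at the initial time.

As in \citet{HS}, the results concern stationarity and do not assert
optimality. We need more derivatives than the three used there, we treat only
long horizons, and our constants are not explicit.
Section~\ref{sec:model} states the assumptions, and Section~\ref{sec:linear}
contains the linear estimate. Sections~\ref{sec:recon} and~\ref{sec:main}
construct the branches, Section~\ref{sec:generic} proves genericity, and
Section~\ref{sec:examples} gives the examples.

\section{Model, center reduction, and assumptions}\label{sec:model}
Let $x_t\in\R^d$ and $u_t\in U\subset\R^m$. The dynamics, objective, and
Hamiltonian are
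\[
 x_{t+1}=F(x_t,u_t),\qquad
 \rho(x_T)-\sum_{t=0}^{T-1}\ell(x_t,u_t),\qquad
 H(x,u,p)=-\ell(x,u)+\ip{p}{F(x,u)}.
\]
Fix a steady extremal $(x_\infty,u_\infty,p_\infty)$ with
$u_\infty\in\operatorname{int}U$. This means that, at this point,
\begin{equation}\label{eq:steady}
 F=x_\infty,\qquad H_x=p_\infty,\qquad H_u=0.
\end{equation}
The maps $F$ and $\ell$ are $C^\infty$ near $(x_\infty,u_\infty)$. Terminal
rewards $\rho$ will be $C^3$, with Hessian at $x_\infty$ close to a fixed
symmetric matrix $S$.

\subsection{Stationary trajectories}
We use the regularity conditions of \citet{HS}.
\begin{itemize}
\item[(A1)] The matrices $H_{uu}$ and $F_x-F_uH_{uu}^{-1}H_{ux}$ are
nonsingular at the steady extremal.
\end{itemize}
Then $H_u(x,u,p_+)=0$ has a local solution $u=\nu(x,p_+)$. With
$\mathcal H(x,p_+)=H(x,\nu(x,p_+),p_+)$, the state and costate equations are
\[
 x_{t+1}=\mathcal H_p(x_t,p_{t+1}),\qquad p_t=\mathcal H_x(x_t,p_{t+1}).
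\]
The second matrix in (A1) is the mixed Hessian of $\mathcal H$. Hence
$\mathcal H$ generates a local symplectic diffeomorphism $z_{t+1}=\Phi(z_t)$
in the variable $z=(x-x_\infty,p-p_\infty)$, and $\Phi(0)=0$. A
\emph{stationary trajectory} for the datum $(x,\rho)$ is an orbit
$z_0,\dots,z_T$ of $\Phi$ with
\begin{equation}\label{eq:bc}
 x_0=x,\qquad p_T=\nabla\rho(x_T).
\end{equation}
Its controls are $u_t=\nu(x_t,p_{t+1})$.

\subsection{Center manifold and twist}
Let $M=D\Phi(0)$, and let $\R^{2d}=E_s\oplus E_c\oplus E_u$ be its stable,
center, and unstable splitting, with projections $\Pi_s,\Pi_c,\Pi_u$. The space
$E_c$ is symplectic, of dimension $2k$, and $\dim E_s=\dim E_u=d-k$. Fix
$\gamma>0$ with $\|M^j\Pi_s\|+\|M^{-j}\Pi_u\|\le Ce^{-\gamma j}$ for $j\ge0$.
\begin{itemize}
\item[(A2)] The eigenvalues of $M|_{E_c}$ are
$e^{\pm\ii\omega_1},\dots,e^{\pm\ii\omega_k}$, where $\ip l\omega\notin2\pi\Z$
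for all $l\in\Z^k$ with $0<|l|_1\le4$.
\end{itemize}
After choosing the signs of the $\omega_j$, we identify $E_c$ symplectically
with $\C^k$ so that $(M\zeta)_j=e^{\ii\omega_j}\zeta_j$. The \emph{actions} are
$I_j(\zeta)=|\zeta_j|^2/2$.

The map $\Phi$ has a local center manifold of any prescribed finite smoothness
\citep{HPS}, and this manifold is symplectic near zero. Darboux's theorem and
the Birkhoff normal form \citep{Mo77} give a symplectic $C^r$ parametrization
$\iota$ of it, tangent to the inclusion of $E_c$, in which the restricted map is
\begin{equation}\label{eq:bnf}
 f(\zeta)_j=\zeta_j\,e^{\ii(\omega+BI(\zeta))_j}+O(|\zeta|^4).
\end{equation}
The real symmetric \emph{twist matrix} $B$ is determined by the $3$-jet of
$\Phi$. We fix $r\ge5$ large enough for Lemma~\ref{lem:nf} below.
\begin{itemize}
\item[(A3)] The matrix $B$ is nonsingular.
\end{itemize}
Define $\Xi(\zeta+h)=\iota(\zeta)+h$ for $\zeta\in E_c$ and
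$h\in E_s\oplus E_u$. Then $D\Xi(0)=\Id$, and
\[
 \widetilde\Phi:=\Xi^{-1}\circ\Phi\circ\Xi=M+\cN,\qquad
 \cN(0)=0,\qquad D\cN(0)=0,\qquad \widetilde\Phi|_{E_c}=f.
\]
We write $z^\perp=(\Pi_s+\Pi_u)\Xi^{-1}(z)$ for the displacement from the center
manifold. If $k=0$, then $z^\perp=z$.

\subsection{Endpoint transversality}
Put $P_x=(\Id\ \ 0)$ and $R_S=(-S\ \ \Id)$. The torus in $E_c$ with actions
$I\in(0,\infty)^k$ is parametrized by
$\tau_I(\phi)=(\sqrt{2I_j}\,e^{\ii\phi_j})_{j}$.
\begin{itemize}
\item[(A4)] For some $I^0\in(0,\infty)^k$, each of the $\R^d$-valued maps
\[
 \R^k\times E_s\ni(\phi,s)\mapsto P_x(\tau_{I^0}(\phi)+s),\qquad
 \R^k\times E_u\ni(\phi,s)\mapsto R_S(\tau_{I^0}(\phi)+s)
\]
has a zero at which its derivative is invertible.
\end{itemize}
This condition involves only $M$ and $S$. For $k=0$, (A2) and (A3) are empty,
and (A4) is invertibility of the limiting scaled boundary matrix of
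\citet{HS}. For $k=1$ it is still equivalent to their two graph conditions; see
Proposition~\ref{prop:graph}.

Throughout, $c$ and $C$ denote positive constants that are independent of the
horizon, the time index, the scale $\varepsilon$, and the datum.

\section{Linear estimates with center directions}\label{sec:linear}
Fix $0<\alpha<\gamma$. For $0<\varepsilon\le1$ and $T\ge\varepsilon^{-2}$, put
$t_*=\lfloor T/2\rfloor$ and
\begin{equation}\label{eq:weights}
 w_T(t)=e^{-\alpha\min\{t,T-t\}},\qquad
 \sigma_T(t)=\begin{cases}
 e^{-\alpha(T-t)},&k=0,\\
 (t+\varepsilon^{-2})/T,&k\ge1.
 \end{cases}
\end{equation}
The first weight measures the boundary layers. The second will measure the
influence of the terminal reward; it is increasing and $1\le\sigma_T(T)\le2$.

\begin{definition}[Admissible weight]
A positive sequence $\mu$ on $\{0,\dots,T\}$ is admissible if
$\mu(j)\le(1+|t-j|)e^{\alpha|t-j|}\mu(t)$ for all $t,j$ and, when $k\ge1$,
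\[
 \mu(j)\le e^\alpha(1+|t-j|)e^{-\alpha|t-j|}\mu(t)
 \qquad\text{for $j$ between $t_*$ and $t$}.
\]
We write $\|v\|_\mu=\max_t|v_t|/\mu(t)$.
\end{definition}

The weight $w=w_T$ satisfies both inequalities without the factor $1+|t-j|$.
For $k\ge1$ we have $\sigma_T(j)\le(1+|t-j|)\sigma_T(t)$, so $w_T\sigma_T$ is
admissible. For $k=0$, $\sigma_T$ itself is admissible.

\begin{lemma}[Uniform inverse with a midpoint condition]\label{lem:linear}
Assume \textup{(A1)} and \textup{(A2)}. For $s_0\in E_s$ and $s_1\in E_u$, the
problem
\begin{equation}\label{eq:linear}
 v_{t+1}-Mv_t=g_t\quad(0\le t<T),\qquad
 \Pi_sv_0=s_0,\quad \Pi_cv_{t_*}=0,\quad \Pi_uv_T=s_1
\end{equation}
has a unique solution. For every admissible $\mu$, with
$V^0_t=M^ts_0+M^{t-T}s_1$,
\[
 \|V^0\|_\mu\le C\Bigl(\frac{|s_0|}{\mu(0)}+\frac{|s_1|}{\mu(T)}\Bigr),\qquad
 \|v-V^0\|_\mu\le C\|g\|_\mu .
\]
\end{lemma}

\begin{proof}
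The three components decouple, and variation of constants gives
\begin{align*}
 v_t-V_t^0={}&\sum_{j<t}M^{t-1-j}\Pi_sg_j-\sum_{j\ge t}M^{t-1-j}\Pi_ug_j\\
 &+\sum_{t_*\le j<t}M^{t-1-j}\Pi_cg_j-\sum_{t\le j<t_*}M^{t-1-j}\Pi_cg_j .
\end{align*}
Divide by $\mu(t)\|g\|_\mu$. The first two sums are bounded by
$C\sum_{l\ge0}(1+l)e^{-(\gamma-\alpha)l}$. All powers of $M|_{E_c}$ are bounded,
so the last two are bounded by $C\sum_{l\ge0}(1+l)e^{-\alpha l}$. The estimate
for $V^0$ follows from admissibility with $j=0$ and $j=T$.
\end{proof}

\section{Nonlinear reconstruction along center orbits}\label{sec:recon}
In this section we assume (A1)--(A3). We first attach boundary layers to an
arbitrary small center orbit. We then construct center orbits whose initial and
final phases can be varied independently.

\subsection{Boundary layers}
For a sequence $\zeta=(\zeta_t)$ in $E_c$ and $s=(s_0,s_1)\in E_s\times E_u$,
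consider \eqref{eq:linear} with
\begin{equation}\label{eq:layer}
 g_t=\cN(\zeta_t+v_t)-\cN(\zeta_t).
\end{equation}
We give $\zeta$ the maximum norm and $v$ the norm $\|\cdot\|_w$.

\begin{lemma}[Uniform boundary layers]\label{lem:layer}
Let $\beta=\|\zeta\|_\infty+|s|$ be smaller than a constant independent of $T$.
Then \eqref{eq:linear}--\eqref{eq:layer} has a unique solution $v=V(\zeta,s)$
in a ball about zero of radius independent of $T$, with the following
properties.
\begin{enumerate}
\item[(a)] The map $V$ is $C^2$, and
$\|V-V^0\|_w\le C\beta^2$, $\|D(V-V^0)\|\le C\beta$, $\|D^2V\|\le C$.
\item[(b)] If $|\dot\zeta_t|\le\sigma_T(t)$, $|\dot s_0|\le\sigma_T(0)$, and
$|\dot s_1|\le1$, then $\dot v=DV[\dot\zeta,\dot s]$ satisfies
\[
 |\dot v_t|\le C\sigma_T(t),\qquad |\Pi_c\dot v_t|\le C\beta\sigma_T(t).
\]
\item[(c)] If $\zeta$ is an orbit of $f$, then $\zeta+V(\zeta,s)$ is an orbit
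of $\widetilde\Phi$. Conversely, every orbit $\widetilde z$ of $\widetilde\Phi$
with $\|\widetilde z\|_\infty\le c$ has this form, with
$\|\zeta\|_\infty+|s|\le C\|\widetilde z\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The forcing \eqref{eq:layer} equals
$\int_0^1D\cN(\zeta_t+\lambda v_t)v_t\,d\lambda$. As a map of $(\zeta,v)$ into
the $w$-weighted space, it vanishes at $v=0$ and has derivative
$O(\|\zeta\|_\infty+\|v\|_w)$. Its second derivative is uniformly bounded,
because $\cN$ is $C^3$ and each term contains $v_t$ or a variation of $v_t$.
Lemma~\ref{lem:linear} and the contraction principle give $V$, with
$\|V\|_w\le C\beta$. Differentiating the fixed-point equation twice proves (a).

For (b), the variation $\dot v$ solves \eqref{eq:linear} with data $\dot s$ and
forcing
\[
 D\cN(\zeta_t+v_t)\dot v_t+[D\cN(\zeta_t+v_t)-D\cN(\zeta_t)]\dot\zeta_t .
\]
Take $\mu=w_T\sigma_T$ if $k\ge1$. If $k=0$, the second term is absent and we
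take $\mu=\sigma_T$. The forcing has $\mu$-norm at most
$C\beta(\|\dot v\|_\mu+1)$, so Lemma~\ref{lem:linear} gives
$\|\dot v\|_\mu\le C$. Since $\Pi_cV^0=0$, it also gives
$\|\Pi_c\dot v\|_\mu\le C\beta$.

The first statement in (c) follows by substitution. For the converse, write
$\widetilde z_t=a_t+h_t$ with $a_t=\Pi_c\widetilde z_t$, and let
$\beta'=\|\widetilde z\|_\infty$. Since $\cN$ maps $E_c$ into $E_c$,
\[
 h_{t+1}=Mh_t+O(\beta'|h_t|),\qquad a_{t+1}=f(a_t)+O(\beta'|h_t|).
\]
Lemma~\ref{lem:linear}, applied to the first equation, gives
$\|h\|_w\le C\beta'$. Let $\zeta$ be the orbit of $f$ with
$\zeta_{t_*}=a_{t_*}$. On a small fixed ball in $\C^k$, both $f$ and $f^{-1}$
have Lipschitz constant at most $e^{\alpha/2}$. Induction away from $t_*$ yields
\[
 |a_t-\zeta_t|\le C\beta'^2
 \sum_{j\text{ between }t_*\text{ and }t}e^{\alpha|t-j|/2}w_T(j)
 \le C\beta'^2w_T(t),
\]
and this bound keeps $\zeta_t$ in that ball. Thus $v=\widetilde z-\zeta$ solves
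\eqref{eq:linear}--\eqref{eq:layer} with
$s=(\Pi_s\widetilde z_0,\Pi_u\widetilde z_T)$, and $\|v\|_w\le C\beta'$.
Uniqueness gives $v=V(\zeta,s)$.
\end{proof}

\subsection{Center orbits with prescribed end phases}
Let $k\ge1$ and $\T^k=\R^k/2\pi\Z^k$. Maps of $\T^k\times\R^k$ are represented
by lifts. The following elementary estimate will be used on two time scales.

\begin{lemma}[Iterates of a perturbed shear]\label{lem:shear}
Fix an integer $l\ge1$, a number $L>0$, a matrix $B_0$, and balls
$D'\Subset D$ in $\R^k$. Let $A(\theta,J)=(\theta+a+hB_0J,J)$ with $0<h\le1$,
and suppose that $\|g-A\|_{C^l(\R^k\times D)}\le h\beta$. If $\beta$ is small,
then for $0\le j\le L/h$ the iterate $g^j$ is defined on $\R^k\times D'$, and
$\|g^j-A^j\|_{C^l}\le C\beta$ there. The constants do not depend on $a$ or $h$.
\end{lemma}

\begin{proof}
We have $g^j-A^j=\sum_{i<j}(DA)^{j-1-i}\,(g-A)\circ g^i$, and these powers of
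$DA$ have norm at most $1+L\|B_0\|$. Suppose that
$\|g^i-A^i\|_{C^l}\le\min\{1,\tfrac12\operatorname{dist}(D',\partial D)\}$ for
all $i<j$. These iterates stay in the domain and have bounded derivatives, so
each summand is $O(h\beta)$ in $C^l$. The sum is $O(L\beta)$, which closes the
induction for small $\beta$.
\end{proof}

Fix $\kappa>0$ so small that the Diophantine set
\[
 \mathrm{DC}=\{\varpi\in\T^k:\ |e^{\ii\ip l\varpi}-1|\ge\kappa|l|^{-k-1}
 \text{ for all }l\in\Z^k\setminus\{0\}\}
\]
has positive measure. We quote the KAM theorem for finitely differentiable
maps; see \citet{Mo62} for $k=1$, and \citet{Shang} and \citet{GL} in general.

\begin{theorem}[Persistence of a Diophantine torus]\label{thm:kam}
For each integer $r_1$ there is $r_2=r_2(k,r_1)$ with the following property.
Let $B_0$ be symmetric and nonsingular, and let $b,\eta>0$. There is $\eta'>0$
such that, if $\varpi\in\mathrm{DC}$ and $g$ is an exact symplectic map on
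$\T^k\times\{|J|<b\}$ within $\eta'$ of $(\theta+\varpi+B_0J,J)$ in $C^{r_2}$,
then some embedding $\mathcal K$, within $\eta$ of $\theta\mapsto(\theta,0)$ in
$C^{r_1}$, satisfies $g(\mathcal K(\theta))=\mathcal K(\theta+\varpi)$.
\end{theorem}

We also need one classical averaging step, which we include to record its
uniformity.

\begin{lemma}[Normal form at the torus]\label{lem:nf}
There is $r=r(k)$ with the following property. Fix $B_0$ and $b$ as above. Let
$\Omega\in\R^k$ project into $\mathrm{DC}$, and let $g$ be exact symplectic and
sufficiently close to $(\theta+\Omega+B_0J,J)$ in $C^r$. On a fixed
neighborhood of $\{J=0\}$ there is a change of variables $\Psi$ such that
\begin{equation}\label{eq:nf}
 \Psi^{-1}g\Psi(\theta,J)=(\theta+\Omega+J+R_1,\ J+R_2),\qquad
 R_1=O(|J|^2),\quad R_2=O(|J|^3),
\end{equation}
with $\|R_1\|_{C^5},\|R_2\|_{C^5}\le1$. As the $C^r$ distance tends to zero,
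$\Psi\to(\theta,B_0^{-1}J)$ in $C^5$, uniformly in $\Omega$.
\end{lemma}

\begin{proof}
Let $\mathcal K=(\chi,\psi)$ be given by Theorem~\ref{thm:kam}. Each step below
loses a number of derivatives that depends only on $k$, and we choose $r_1$
accordingly. The form $\mathcal K^*(dJ\wedge d\theta)$ is invariant under a
minimal translation, so its coefficients are constant. It is exact, and hence
zero. Thus $\psi\cdot d\chi$ is closed, and
\[
 (\theta,J)\mapsto(\chi(\theta),\ \psi(\theta)+D\chi(\theta)^{-\top}J)
\]
is symplectic and close to the identity. After conjugation by this map, $g$ acts
on $\{J=0\}$ as translation by $\Omega$. By symplecticity its derivative there
is $\bigl(\begin{smallmatrix}\Id&B_1(\theta)\\0&\Id\end{smallmatrix}\bigr)$,
where $B_1$ is symmetric and close to $B_0$.

Let $\bar B$ be the mean of $B_1$. Fourier series and the Diophantine bound give
a small symmetric solution $W$ of
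$W(\theta+\Omega)-W(\theta)=B_1(\theta)-\bar B$, with a loss of at most $2k+2$
derivatives. The time-one map of the Hamiltonian $\frac12J^\top W(\theta)J$
fixes $\{J=0\}$ pointwise and has derivative
$\bigl(\begin{smallmatrix}\Id&W\\0&\Id\end{smallmatrix}\bigr)$ there.
Conjugation by it replaces $B_1$ with $\bar B$.

Write the resulting map $(\theta,J)\mapsto(\theta',J')$ in mixed variables as
\[
 J=J'+P(\theta,J'),\qquad \theta'=\theta+\Omega+Q(\theta,J').
\]
Then $P(\theta,0)=0$ and $Q=\bar BJ'+O(|J'|^2)$. Symplecticity means that
$P\cdot d\theta+Q\cdot dJ'$ is closed. Hence
$\partial_{J'_j}P_i=\partial_{\theta_i}Q_j=O(|J'|^2)$, and $P=O(|J'|^3)$.
Finally, take $\bar BJ$ as the new second coordinate.
\end{proof}

\begin{theorem}[Long center orbits]\label{thm:center}
Fix $I^0\in(0,\infty)^k$, an open ball $\mathcal P\subset\R^{2k}$, and $\eta>0$.
There are $\varepsilon_0,K,c,C>0$ such that, for $0<\varepsilon\le\varepsilon_0$
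and $T\ge K\varepsilon^{-2}$, there exist at least $c(\varepsilon^2T)^k\ge1$
pairwise disjoint families
\[
 \mathcal P\ni\phi=(\phi_0,\phi_1)\longmapsto
 \zeta(\phi)=(\zeta_t(\phi))_{t=0}^T
\]
of orbits of $f$, each with the following properties.
\begin{enumerate}
\item[(a)] $\|\zeta_t\|_{C^2(\mathcal P)}\le C\varepsilon$.
\item[(b)] The maps $\varepsilon^{-1}\zeta_0-\tau_{I^0}(\phi_0)$ and
$\varepsilon^{-1}\zeta_T-\tau_{I^0}(\phi_1)$ have $C^1$ norm at most $\eta$.
\item[(c)] $\|\partial_{\phi_1}\zeta_t\|\le C\varepsilon\sigma_T(t)$, and
$|D\zeta_0\,\dot\phi|\ge c\varepsilon\sigma_T(0)|\dot\phi|$ for all $\dot\phi$.
\item[(d)] Suppose that $\mathcal P$ contains the $\eta$-ball about $\phi$.
Every orbit $\zeta'$ of $f$ with $\|\zeta'-\zeta(\phi)\|_\infty\le c\varepsilon$
equals $\zeta(\phi')$ for some $\phi'$ with $|\phi'-\phi|<\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{An iterate with twist of order one.}
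Use the coordinates $\zeta=\varepsilon\tau_I(\theta)$ for $|I-I^0|\le3b$, where
this ball lies in $(0,\infty)^k$. By \eqref{eq:bnf}, $f$ becomes
\[
 f_\varepsilon(\theta,I)=(\theta+\omega+\varepsilon^2BI,\ I)
 +O_{C^r}(\varepsilon^3).
\]
This map is exact symplectic, since $f$ is symplectic on a ball to which
$I\cdot d\theta$ extends smoothly. Let $N=\lceil L\varepsilon^{-2}\rceil$ with
$L\ge1$. By (A3), for each $\varpi\in\mathrm{DC}$ there is $I^*$ with
\[
 \Omega:=N(\omega+\varepsilon^2BI^*)\equiv\varpi\pmod{2\pi\Z^k},\qquad
 |I^*-I^0|\le2\pi\sqrt k\,\|B^{-1}\|/L .
\]
Fix $L$ so large that $|I^*-I^0|<b$ and
$\|\tau_{I^*}-\tau_{I^0}\|_{C^1}\le\eta/2$. All later constants may depend on
$L$, but not on $\varpi$. Lemma~\ref{lem:shear} with $h=\varepsilon^2$ gives
\begin{equation}\label{eq:short}
 f_\varepsilon^j(\theta,I)=
 \bigl(\theta+j\Omega/N+j\varepsilon^2B(I-I^*),\ I\bigr)+O_{C^r}(\varepsilon),
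 \qquad 0\le j\le N,
\end{equation}
for $|I-I^*|<b$. Apply Lemma~\ref{lem:nf} to $f_\varepsilon^N$, with $B_0=LB$
and $J=I-I^*$. We obtain $\Psi$ such that $g=\Psi^{-1}f_\varepsilon^N\Psi$ has
the form \eqref{eq:nf}, and $\Psi-(\theta,I^*+B_0^{-1}J)\to0$ in $C^5$ as
$\varepsilon\to0$.

\emph{Long iterates near the torus.}
Let $Y$ bound $|\phi_1-\phi_0-a|$ for $\phi\in\mathcal P$ and
$a\in[0,2\pi)^k$. For a large real number $n$, substitute $J=y/n$ with
$|y|\le Y+3$. Taylor's formula and the $C^5$ bounds show that $R_1(\theta,y/n)$
and $nR_2(\theta,y/n)$ are $O(n^{-2})$ in $C^2$. Apply Lemma~\ref{lem:shear}
with $h=1/n$ and $\beta=O(1/n)$. For $0\le i\le n$ and $|y|\le Y+2$ it gives
\begin{equation}\label{eq:long}
 g^i(\theta,y/n)=
 \bigl(\theta+i\Omega+iy/n+O(n^{-1}),\ y/n+O(n^{-2})\bigr),
\end{equation}
where the errors are measured in $C^2$ with respect to $(\theta,y)$.

\emph{The family.}
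Take $n=T/N\ge K/(L+1)$, and choose $a\in[0,2\pi)^k$ congruent to $n\Omega$.
Let $\zeta(\phi)$ be the orbit starting at $\Psi(\phi_0,y/n)$, where
$y=\phi_1-\phi_0-a$. For $t=iN+j\le T$ with $0\le j<N$, \eqref{eq:short} and
\eqref{eq:long} give
\begin{equation}\label{eq:orbit}
 (\theta_t,I_t)=f_\varepsilon^j\Psi g^i(\phi_0,y/n)
 =\bigl(\phi_0+t\Omega/N+ty/T,\ I^*\bigr)+o(1)
 \quad\text{in }C^2(\mathcal P).
\end{equation}
Here $o(1)$ is uniformly small when $\varepsilon_0$ is small and $K$ is large.
This proves (a). At $t=T$ the displayed angle is congruent to $\phi_1$, so (b)
follows as well.

By \eqref{eq:long}, $\partial_y[g^i(\phi_0,y/n)]=O((i+1)/n)$, and $(i+1)/n$ is
comparable to $\sigma_T(t)$. The maps $f_\varepsilon^j\Psi$ have bounded
derivatives, which proves the upper bound in (c). The derivatives of $\Psi$ and
of $(\theta,I)\mapsto\tau_I(\theta)$ have bounded inverses. Therefore
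\[
 |D\zeta_0\,\dot\phi|\ge
 c\varepsilon\bigl(|\dot\phi_0|+|\dot\phi_1-\dot\phi_0|/n\bigr)
 \ge c\varepsilon|\dot\phi|/(2n),
\]
which proves the lower bound.

\emph{The count.}
Use the same lift of $f_\varepsilon$ for all $\varpi$. The increment
$\theta_T-\theta_0$ is then determined by the orbit, and it equals
$n\Omega+O(1)$ by \eqref{eq:orbit}. Two families can share an orbit only if
their frequencies are within $C/n$ in $\T^k$. Since $\mathrm{DC}$ has positive
measure, a maximal $2C/n$-separated subset of it has at least $cn^k$ points.

\emph{Isolation.}
Let $\zeta'$ be as in (d), and choose its initial lift closest to that of
$\zeta(\phi)$. The two orbits are $O(c)$-close modulo $2\pi$ at every step, and
$f_\varepsilon$ is uniformly Lipschitz. For small $c$, induction shows that the
lifts themselves remain $O(c)$-close. At the times $iN$, the orbit $\zeta'$
thus defines a $g$-orbit $(\theta_i',J_i')$ within $O(c)$ of $g^i(\phi_0,y/n)$.
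For small $c$ and large $K$, this implies
\begin{equation}\label{eq:drift}
 |\theta'_i-\theta'_0-i\Omega|\le Y+1,\qquad 0\le i\le n .
\end{equation}
Suppose that $|J_0'|>(Y+2)/n$, and put $n'=(Y+2)/|J_0'|<n$. Then
$1/n'=O(c+1/n)$, so \eqref{eq:long} applies with $n'$ in place of $n$. At
$i=\lfloor n'\rfloor$ it gives
$|\theta_i'-\theta_0'-i\Omega|\ge Y+2-O(1/n')$, contrary to \eqref{eq:drift}.
Hence $J_0'=y'/n$ with $|y'|\le Y+2$. Apply \eqref{eq:long} to both orbits at
$i=\lfloor n\rfloor$. It follows that $|\theta_0'-\phi_0|+|y'-y|=O(c+1/n)$.
The choice $\phi'=(\theta_0',\theta_0'+y'+a)$ proves (d).
\end{proof}

\section{Application to the Pontryagin endpoint conditions}\label{sec:main}
Fix a closed ball $\mathcal X$ about $x_\infty$ and a constant $M_{\rm ter}$.
Supremum norms of rewards are taken on $\mathcal X$. Let
$\mathcal D(\varepsilon,\delta)$ be the convex set of data $(x,\rho)$ with
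$\rho\in C^3(\mathcal X)$ and
\begin{equation}\label{eq:data}
 |x-x_\infty|+|\nabla\rho(x_\infty)-p_\infty|<\delta\varepsilon,\qquad
 \|D^2\rho(x_\infty)-S\|<\delta,\qquad \|D^3\rho\|_\infty\le M_{\rm ter}.
\end{equation}
Derivatives with respect to $\Delta=(a,b)\in\R^{2d}$ refer to the data
$(x+a,\rho+\ip b\cdot)$.

\begin{theorem}[Uniform Pontryagin branches without hyperbolicity]
\label{thm:main}
Assume \textup{(A1)--(A4)} and fix $0<\alpha<\gamma$. There are
$\varepsilon_0,\delta,K,c,C>0$ with the following property. For every
$0<\varepsilon\le\varepsilon_0$ and every $T\ge K\varepsilon^{-2}$, there is a
branch assigning to each $(x,\rho)\in\mathcal D(\varepsilon,\delta)$ a
stationary trajectory $z$, such that the following hold at all times ($t<T$ for
controls).
\begin{enumerate}
\item[(i)] \emph{Size and isolation.} We have
$|z_t|+|u_t-u_\infty|\le C\varepsilon$ and $|z_t^\perp|\le C\varepsilon w_T(t)$.
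No other stationary trajectory $z'$ with the same datum satisfies
$\|z'-z\|_\infty\le c\varepsilon$.
\item[(ii)] \emph{Sensitivity.} For two data $(x,\rho)$ and
$(\hat x,\hat\rho)$,
\begin{align*}
 |z_t-\hat z_t|+|u_t-\hat u_t|
 &\le C|x-\hat x|+C\sigma_T(t)\|\nabla\rho-\nabla\hat\rho\|_\infty,\\
 |z_t^\perp-\hat z_t^\perp|
 &\le Cw_T(t)\bigl(|x-\hat x|+\|\nabla\rho-\nabla\hat\rho\|_\infty\bigr).
\end{align*}
\item[(iii)] \emph{Quadratic remainder.} The branch is $C^2$ in $\Delta$, and
\[
 \|D_\Delta^2z_t\|+\|D_\Delta^2u_t\|\le C/\varepsilon,\qquad
 \|D_\Delta^2z_t^\perp\|\le Cw_T(t)/\varepsilon .
\]
\item[(iv)] \emph{Exact decay rate.} If $k\ge1$, then at every datum
\[
 \frac{c}{\varepsilon^2T}\le\|\partial_bp_0\|\le\frac{C}{\varepsilon^2T}.
\]
\end{enumerate}
If $k\ge1$, there are at least $c(\varepsilon^2T)^k$ such branches, and they are
pairwise distinct at every datum.
\end{theorem}

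Taking $\varepsilon=\varepsilon_0$ gives one data radius, one isolation radius,
and one initial horizon. The Lipschitz constant is also independent of
$\varepsilon$. For $k=0$ we recover, for long horizons, the estimates of
\citet[Theorems~5.1 and~5.5]{HS}; their squared weight with exponent
$\alpha/2$ is comparable to our $w_T$. The new content is the case $k\ge1$.

\begin{proof}
\emph{The limiting endpoint equations.}
Let $q=(q_0,q_1)$, where $q_0=(\phi_0,s_0)\in\R^k\times E_s$ and
$q_1=(\phi_1,s_1)\in\R^k\times E_u$. By (A4), the map
\[
 G^0(q)=\bigl(P_x(\tau_{I^0}(\phi_0)+s_0),\ R_S(\tau_{I^0}(\phi_1)+s_1)\bigr)
\]
has a zero $q^*$ at which $\Gamma=DG^0(q^*)$ is block diagonal and invertible.
Fix a closed ball $\mathcal Q$ about $q^*$, of radius $r_0$, on which
$\|\Gamma^{-1}DG^0-\Id\|\le1/4$. There is $\eta_0>0$ such that every
$G=(G_0,G_1)$ within $\eta_0$ of $G^0$ in $C^1(\mathcal Q)$ satisfies
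\[
 \|\Gamma^{-1}DG-\Id\|\le1/2,\qquad |\Gamma^{-1}G(q^*)|\le r_0/8 .
\]
Then $q\mapsto q-\Gamma^{-1}G(q)$ is a contraction of $\mathcal Q$. Hence $G$
has exactly one zero in $\mathcal Q$, and this zero is within $r_0/4$ of $q^*$.
Moreover, $DG$ and its diagonal block $\partial_{q_0}G_0$ have inverses bounded
by $2\|\Gamma^{-1}\|$.

\emph{Existence.}
Take a family from Theorem~\ref{thm:center}. Here $\mathcal P$ is the ball of
radius $2r_0$ about the phases of $q^*$, and $\eta\le r_0/4$ is chosen below.
If $k=0$, put $\zeta=0$. By Lemma~\ref{lem:layer}(c),
\[
 Z_t(q)=\Xi\bigl(\zeta_t(\phi)+V_t(\zeta(\phi),\varepsilon s)\bigr)
\]
is an orbit of $\Phi$. Lemma~\ref{lem:layer}(a),(b) and
Theorem~\ref{thm:center}(a),(c) give
\begin{equation}\label{eq:Z}
 \|Z_t\|_{C^2(\mathcal Q)}\le C\varepsilon,\qquad
 \|Z_t^\perp\|_{C^2(\mathcal Q)}\le C\varepsilon w_T(t),\qquad
 \|\partial_{q_1}Z_t\|\le C\varepsilon\sigma_T(t).
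\end{equation}
Let $x_t(q)$ and $p_t(q)$ be the states and costates of this orbit. The
conditions \eqref{eq:bc} become $G(q)=0$, where
\[
 G(q)=\varepsilon^{-1}\bigl(x_0(q)-x,\ p_T(q)-\nabla\rho(x_T(q))\bigr).
\]
By Theorem~\ref{thm:center}(b), Lemma~\ref{lem:layer}(a), and
$e^{-\gamma T}\le C\varepsilon$, the maps
\[
 \varepsilon^{-1}Z_0-\tau_{I^0}(\phi_0)-s_0,\qquad
 \varepsilon^{-1}Z_T-\tau_{I^0}(\phi_1)-s_1
\]
have $C^1$ norm at most $\eta+C\varepsilon$. By \eqref{eq:data}, the map
$\nabla\rho(x_T)-p_\infty-S(x_T-x_\infty)$ has $C^1(\mathcal Q)$ norm at most
$C\varepsilon(\delta+\varepsilon)$. Consequently
\[
 \|G-G^0\|_{C^1}\le C_0\eta+C(\delta+\varepsilon),\qquad \|G\|_{C^2}\le C,
\]
where $C_0$ is independent of $\eta$. Choose $\eta$ first, and then $\delta$ and
$\varepsilon_0$, so that the first bound is at most $\eta_0$. The zero $q$ of
$G$ defines the branch $z=Z(q)$, and \eqref{eq:Z} gives the size bounds in (i).

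The trajectory determines $\zeta_{t_*}=\Pi_c\Xi^{-1}(z_{t_*})$, and hence the
whole center orbit. Disjoint families therefore give distinct trajectories.
This proves the count.

\emph{Isolation.}
Let $z'$ have the same datum, with $\|z'-z\|_\infty\le c_1\varepsilon$. By
Lemma~\ref{lem:layer}(c), $\Xi^{-1}z'=\zeta'+V(\zeta',\varepsilon s')$ for an
orbit $\zeta'$ of $f$. The endpoint components give $|s'-s|\le Cc_1$. Both
boundary layers have center component $O(\varepsilon^2)$ by
Lemma~\ref{lem:layer}(a), so
$\|\zeta'-\zeta(\phi)\|_\infty\le C(c_1+\varepsilon)\varepsilon$. For small
$c_1$ and $\varepsilon_0$, Theorem~\ref{thm:center}(d) gives
$\zeta'=\zeta(\phi')$ with $|\phi'-\phi|<r_0/4$. Thus $z'=Z(q')$ for a zero
$q'\in\mathcal Q$ of $G$, and $q'=q$.

\emph{Sensitivity and remainder.}
Join two data by a segment, and let a dot denote differentiation along it. The
implicit function theorem gives
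$\varepsilon DG\,\dot q=(\dot x,\nabla\dot\rho(x_T))$. Hence
$\varepsilon|\dot q|\le C(|\dot x|+\|\nabla\dot\rho\|_\infty)$. The first block
row reads
\begin{equation}\label{eq:row}
 \partial_{q_0}G_0\,\dot q_0
 =\varepsilon^{-1}\dot x-\partial_{q_1}G_0\,\dot q_1,\qquad
 \|\partial_{q_1}G_0\|\le C\sigma_T(0).
\end{equation}
It follows that
$\varepsilon|\dot q_0|\le C(|\dot x|+\sigma_T(0)\|\nabla\dot\rho\|_\infty)$. By
\eqref{eq:Z},
\[
 |\dot z_t|\le C\varepsilon\bigl(|\dot q_0|+\sigma_T(t)|\dot q_1|\bigr),\qquad
 |\dot z_t^\perp|\le C\varepsilon w_T(t)|\dot q| .
\]
Integration proves (ii) for $z$ and $z^\perp$. The bound for the controls
follows from $u_t=\nu(x_t,p_{t+1})$ and $\sigma_T(t+1)\le C\sigma_T(t)$.
The parameter of the datum shifted by $\Delta$ is
$q(\Delta)=G^{-1}(\Delta/\varepsilon)$. Thus
$\|D_\Delta^jq\|\le C\varepsilon^{-j}$ for $j=1,2$, and \eqref{eq:Z} proves
(iii).

\emph{The exact rate.}
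The upper bound in (iv) follows from (ii). For the lower bound, choose $\dot q$
with $|\dot\phi_1|=1$, $\dot s_1=0$, and $DG_0\,\dot q=0$. This variation is
produced by $\dot a=0$ and $\dot b=\varepsilon DG_1\,\dot q$, where
$0<|\dot b|\le C\varepsilon$. By \eqref{eq:row}, $|\dot q_0|\le C\sigma_T(0)$.
Hence $|\dot\zeta_t|\le C\varepsilon\sigma_T(t)$, and
Lemma~\ref{lem:layer}(b) gives $|\Pi_c\dot v_0|\le C\varepsilon^2\sigma_T(0)$.
On the other hand, $|\dot\zeta_0|\ge c\varepsilon\sigma_T(0)$ by
Theorem~\ref{thm:center}(c). Since the initial state is fixed, for small
$\varepsilon_0$ we obtain
\[
 |\dot p_0|=|\dot z_0|\ge c\,|\dot\zeta_0+\Pi_c\dot v_0|
 \ge c'\varepsilon\sigma_T(0).
\]
Division by $|\dot b|$ proves (iv), because $\sigma_T(0)=1/(\varepsilon^2T)$.
\end{proof}

\begin{corollary}[Initial control and stationary objective]
Assume \textup{(A1)--(A4)} with $k\ge1$. Along a branch of
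Theorem~\ref{thm:main}, let $\mathsf K_T^\rho(x)$ be the initial control and
$\mathscr S_T^\rho(x)$ the value of the objective. For $(x,\rho)$ and
$(x,\hat\rho)$ in $\mathcal D(\varepsilon,\delta)$,
\[
 |\mathsf K_T^\rho(x)-\mathsf K_T^{\hat\rho}(x)|
 +|\nabla\mathscr S_T^\rho(x)-\nabla\mathscr S_T^{\hat\rho}(x)|
 \le\frac{C}{\varepsilon^2T}\|\nabla\rho-\nabla\hat\rho\|_\infty .
\]
\end{corollary}

\begin{proof}
Along the branch, $d\ell(x_t,u_t)=p_{t+1}\cdot dx_{t+1}-p_t\cdot dx_t$. Summing
and using \eqref{eq:bc} gives the classical identity
$\nabla\mathscr S_T^\rho=p_0$. Apply Theorem~\ref{thm:main}(ii) at $t=0$.
\end{proof}

\begin{corollary}[Uniqueness about the steady extremal]
Assume \textup{(A1)--(A4)}, and let $\rho\in C^3$ satisfy
$\nabla\rho(x_\infty)=p_\infty$ and $D^2\rho(x_\infty)=S$. Then $M$ is
hyperbolic if and only if, for some $R>0$ and all large $T$, zero is the only
stationary trajectory for $(x_\infty,\rho)$ with $\|z\|_\infty\le R$.
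\end{corollary}

\begin{proof}
If $k=0$, then $q^*=0$ and $G(0)=0$. The branch passes through zero, and
Theorem~\ref{thm:main}(i) applies. If $k\ge1$, fix $\varepsilon$ with
$C\varepsilon\le R$. The number of branches tends to infinity with $T$.
\end{proof}

\section{Verification for generic data}\label{sec:generic}
The endpoint spaces $\Lambda_0=\ker P_x$ and $\Lambda_1=\ker R_S$ are
Lagrangian. The graph conditions of \citet[Proposition~6.1]{HS} are
\begin{equation}\label{eq:graph}
 \Lambda_0\cap E_s=\{0\},\qquad \Lambda_1\cap E_u=\{0\}.
\end{equation}
Define
\[
 \mathcal L_0=\Pi_c\bigl(\Lambda_0\cap(E_c\oplus E_s)\bigr),\qquad
 \mathcal L_1=\Pi_c\bigl(\Lambda_1\cap(E_c\oplus E_u)\bigr).
\]
Call $\zeta\in\mathcal L_i$ \emph{regular} if the action map
$I:\mathcal L_i\to\R^k$ has invertible derivative at $\zeta$.

\begin{proposition}[Reduced graph transversality]\label{prop:graph}
Assume \textup{(A1)} and \textup{(A2)}. Each condition in \eqref{eq:graph}
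makes the corresponding $\mathcal L_i$ Lagrangian in $E_c$. Condition
\textup{(A4)} holds if and only if \eqref{eq:graph} holds and $\mathcal L_0$
and $\mathcal L_1$ contain regular points with the same actions. For $k\le1$,
\textup{(A4)} is equivalent to \eqref{eq:graph}.
\end{proposition}

\begin{proof}
The symplectic complement of $E_s$ is $E_c\oplus E_s$. If
$\Lambda_0\cap E_s=\{0\}$, then $\Lambda_0$ is transversal to $E_c\oplus E_s$.
Their intersection has dimension $k$ and projects injectively onto an isotropic
subspace of $E_c$. Thus $\mathcal L_0$ is Lagrangian.

The first map in (A4) has a zero with phase $\phi$ exactly when
$\tau_{I^0}(\phi)\in\mathcal L_0$. Its derivative is injective exactly when
$\Lambda_0\cap E_s=\{0\}$ and $\mathcal L_0$ meets the tangent space of the
torus only in zero. That tangent space is $\ker DI$, so the last condition is
regularity. Also, all actions are positive at a regular point. The terminal
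endpoint is treated in the same way. If $k=1$, both spaces $\mathcal L_i$ are
real lines in $\C$, and all their nonzero points are regular.
\end{proof}

For $k\ge2$, it is not evident that the cones $I(\mathcal L_0)$ and
$I(\mathcal L_1)$ meet outside zero. We use the following theorem
\citep[Theorem~4.1]{Ta}; see also \citet{EP}: no Hamiltonian diffeomorphism of
$\mathbb{CP}^{k-1}$ displaces $\mathbb{RP}^{k-1}$ from the Clifford torus
$\{|\zeta_1|=\dots=|\zeta_k|\}$. Every Lagrangian subspace of $\C^k$ is a
unitary image of $\R^k$, and $U(k)$ acts on $\mathbb{CP}^{k-1}$ by Hamiltonian
diffeomorphisms. After a real rescaling, we conclude that
\begin{equation}\label{eq:clifford}
 \text{every Lagrangian subspace of $\C^k$ contains a point with }
 I(\zeta)=\mathbf1:=(1,\dots,1).
\end{equation}

Fix $d,m\ge1$ and $(x_\infty,u_\infty,p_\infty)$. Let $\mathcal J$ be the
finite-dimensional affine space whose elements consist of a symmetric matrix
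$S$ and $4$-jets of $F$ and $\ell$ at $(x_\infty,u_\infty)$ satisfying
\eqref{eq:steady}. Under (A1), these jets determine the $3$-jet of $\Phi$.

\begin{theorem}[Genericity of the assumptions]\label{thm:generic}
Conditions \textup{(A1)--(A4)} hold on an open dense subset of $\mathcal J$.
\end{theorem}

\begin{proof}
\emph{Openness.}
Condition (A1) is open. Simple nonreal unit eigenvalues of a real symplectic
matrix remain on the unit circle, so (A2) is open and $k$ is locally constant.
The splitting and the identification $E_c\cong\C^k$ can be chosen continuously.
The quadratic terms of the center manifold and of the normalizing
transformation solve nonsingular linear systems, so $B$ is continuous. Finally,
nondegenerate zeros persist.

\emph{Density: the linear data.}
By adjusting the first two derivatives of $\ell$, we may vary $F_x$, $F_u$, and
the Hessian of $H$ in $(x,u)$ freely. Consider the following property of these
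matrices.
\begin{itemize}
\item[(P)] Condition (A1) holds. The spectrum of $M$ is
$\lambda_1^{\pm1},\dots,\lambda_d^{\pm1}$, with $\prod_j\lambda_j^{l_j}\ne1$ for
$0<|l|_1\le4$. The state components of eigenvectors belonging to any $d$
distinct eigenvalues are linearly independent.
\end{itemize}
For complex matrices, (P) defines a constructible set by Chevalley's theorem,
and this set is open in the Euclidean topology. To see that it is nonempty, let
$F_x$ be the companion matrix whose eigenvalues are the first $d$ primes. Take
$F_u=(e_d\ \ 0)$, $H_{uu}=-\Id$, $H_{xx}=0$, and $H_{xu}=0$. The spectrum of $M$
consists of these primes and their inverses. The first $d-1$ state equations
show that an eigenvector with eigenvalue $\lambda$ has state component
proportional to $(1,\lambda,\dots,\lambda^{d-1})$. This component is nonzero.
Otherwise its costate would be an eigenvector of $F_x^\top$ orthogonal to
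$e_d$, contrary to controllability. The Vandermonde determinant now gives (P).

A constructible set with nonempty interior contains the complement of a proper
algebraic set. Hence (P) holds for a dense set of real data. Fix such data.
They satisfy (A1), (A2), and the first condition in \eqref{eq:graph}. A small
change of $S$ gives the second condition, since Lagrangian subspaces that meet
a fixed isotropic subspace only in zero are dense. This finishes the case
$k=0$, and we assume $k\ge1$.

\emph{Density: the twist.}
For $e\in\R^d$ and $\zeta\in E_c$, write
$\ip e{P_x\zeta}=\sum_j\operatorname{Re}(a_j\zeta_j)$. By (P), we can choose $e$
so that every $a_j$ is nonzero. Change $\ell$ so as to add $\varkappa Q$ to $H$,
where $Q(x)=\ip e{x-x_\infty}^4$. This composes $\Phi$ with
$(x,p)\mapsto(x,p-\varkappa\nabla Q(x))$. The $2$-jets of $\Phi$ and of the
center manifold do not change. The cubic term of the restricted map changes by
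$\pm\varkappa MX$, where $X$ is the Hamiltonian vector field of $Q|_{E_c}$.

By (A2), the resonant part of $X$ is its torus average. Thus $B$ changes by
$\pm\varkappa D^2\bar Q$, where the torus average of $Q|_{E_c}$ is
\[
 \bar Q(I)=\tfrac32\sum_j|a_j|^4I_j^2+6\sum_{i<j}|a_i|^2|a_j|^2I_iI_j .
\]
With $\mathsf D=\operatorname{diag}(|a_j|^2)$, the matrix
\begin{equation}\label{eq:quartic}
 D^2\bar Q=3\,\mathsf D\,(2\,\mathbf1\mathbf1^\top-\Id)\,\mathsf D
\end{equation}
is nonsingular. Hence (A3) holds for all but finitely many $\varkappa$.

\emph{Density: the initial endpoint.}
Complexify $E_c$, with eigencoordinates $(\zeta,\zeta^*)$ extending
$(\zeta,\bar\zeta)$. Every nonzero vector of the complexified $\mathcal L_0$
has more than $k$ nonzero coordinates. Otherwise, adding a stable component
would give a nontrivial combination of at most $d$ eigenvectors with zero state
component, contrary to (P). This space is therefore a graph
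$\zeta^*=\mathsf C\zeta$, and the first column of $\mathsf C$ has no zero
entry. At $\zeta=e_1$, the Jacobian of
$\zeta\mapsto(\zeta_j(\mathsf C\zeta)_j)_j$ is triangular, with determinant
$2\prod_j\mathsf C_{j1}\ne0$. So the Jacobian determinant of $I|_{\mathcal L_0}$
is a nonzero polynomial, and regular points are dense in $\mathcal L_0$. By
\eqref{eq:clifford}, $\mathcal L_0$ has regular points with actions arbitrarily
close to $\mathbf1$.

\emph{Density: the terminal endpoint.}
Let $\mathsf U\in U(k)$ be close to the identity. Extend it by the identity on
$E_s\oplus E_u$. The resulting symplectic map sends $\Lambda_1$ to the graph of
a symmetric matrix close to $S$. It preserves \eqref{eq:graph} and replaces
$\mathcal L_1$ with $\mathsf U\mathcal L_1$. The map
$(\mathsf U,\zeta)\mapsto\mathsf U\zeta$ is a submersion on
$U(k)\times(\mathcal L_1\setminus\{0\})$, since $U(k)$ is transitive on spheres
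and $\mathcal L_1$ contains the radial direction. By Sard's theorem, we may
choose $\mathsf U$ so that $\mathsf U\mathcal L_1$ is transversal to
$\{I=\mathbf1\}$. The intersection is nonempty by \eqref{eq:clifford}. Thus
every action vector near $\mathbf1$ is attained at a regular point of
$\mathsf U\mathcal L_1$. Proposition~\ref{prop:graph} gives (A4).
\end{proof}

\section{Illustration and sharpness}\label{sec:examples}
Take $d=m=1$, $S=0$, and
\[
 F(x,u)=x+u,\qquad \ell(x,u)=\tfrac12u^2+\tfrac14(x^2-1)^2,
\]
at the steady extremal $(0,0,0)$. The Pontryagin equations reduce to
$x_{t+1}-x_t+x_{t-1}=x_t^3$ and $p_t=x_t-x_{t-1}$. The eigenvalues of $M$ are
$e^{\pm\ii\pi/3}$, so no nearby problem is hyperbolic. The sequence
$x_t=\sin(t\pi/3)$ solves the homogeneous linearized boundary-value problem
whenever $T\equiv2\pmod3$. For these horizons, even the ordinary implicit
function theorem does not apply at the steady trajectory. Nevertheless, (A1)
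and (A2) are immediate, (A3) follows from \eqref{eq:quartic}, and (A4) follows
from Proposition~\ref{prop:graph}. Theorem~\ref{thm:main} applies to every
large horizon.

For an exactly solvable family, write $z=x+\ii p$, let $\omega/\pi$ be
irrational, and put
\begin{equation}\label{eq:example}
 \Phi(z)=e^{\ii(\omega+\varkappa|z|^2)}z .
\end{equation}
This map preserves area, and $\partial x_+/\partial p=-\sin\omega\ne0$ at zero.
Hence $p_+\,dx_+-p\,dx=d\ell(x,x_+)$ for a smooth local function $\ell$, and
$\Phi$ is the state--costate map for $F(x,u)=u$ and this cost. At zero,
$\ell_{uu}=-\cot\omega$ and $\ell_{xu}=1/\sin\omega$. Thus (A1), (A2), and (A4)
hold with $k=1$ and $S=0$, while (A3) means $\varkappa\ne0$.

\begin{proposition}[Sharpness]\label{prop:sharp}
Consider \eqref{eq:example} with $x_0=0$ and $\rho(x)=bx$. Fix $C_1>0$ and let
$\varepsilon$ be small.
\begin{enumerate}
\item[(a)] The branch through zero has $\partial_bp_0=1/\cos T\omega$ at $b=0$,
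which is unbounded in $T$. If $\varkappa=0$ and $b\ne0$, then the stationary
trajectories are unbounded in $T$.
\item[(b)] Let $\varkappa=1$. Any two stationary trajectories of size at most
$C_1\varepsilon$, with parameters $b$ and $\hat b$, satisfy
$|u_0-\hat u_0|\ge c|b-\hat b|/(1+\varepsilon^2T)$. For $b=0$, there are at most
$C(1+\varepsilon^2T)$ such trajectories.
\item[(c)] Let $\varkappa=1$. There are horizons $T_j\to\infty$ such that,
whenever $\varepsilon_j^2T_j\to0$, a stationary trajectory of size at most
$C_1\varepsilon_j$ exists only for $b=o(\varepsilon_j)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Along an orbit, $|z_t|=|p_0|$. The terminal condition and the initial control
are
\[
 b=p_0\cos(T\omega+T\varkappa p_0^2),\qquad
 u_0=-p_0\sin(\omega+\varkappa p_0^2).
\]
Since $\omega/\pi$ is irrational, $\cos T\omega$ never vanishes, but it tends to
zero along a sequence $T_j$. This proves (a). Now let $\varkappa=1$. On
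$|p_0|\le C_1\varepsilon$, the map $p_0\mapsto b$ has Lipschitz constant at most
$1+2C_1^2\varepsilon^2T$, and $p_0\mapsto u_0$ has a uniformly Lipschitz
inverse. For $b=0$, either $p_0=0$ or $T\omega+Tp_0^2\in\pi/2+\pi\Z$. These
facts prove (b). Finally,
$|b|\le C_1\varepsilon(|\cos T\omega|+C_1^2\varepsilon^2T)$ proves (c).
\end{proof}

Part (a) shows that one must in general leave the steady trajectory, and that
(A3) cannot be deleted from Theorem~\ref{thm:main}. Part (b) shows that in this
example no other choice of branch gives faster decay, and that the count has
the correct order. Part (c) shows that the lower bound on $\varepsilon^2T$ is
needed.

\section{Concluding remarks}
Horizon-uniform stationary branches exist near every smooth interior steady
extremal satisfying (A1)--(A4), and these conditions are open and dense. Within
this class, hyperbolicity decides two things. It is equivalent to uniqueness in
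a fixed tube about the steady extremal, and it determines whether the
constructed branches lose the influence of the terminal reward exponentially or
at rate $1/T$. Low-order resonances and singular twist matrices are not covered.
Explicit radii in the elliptic case would require a quantitative version of
Theorem~\ref{thm:kam}.

\end{document}
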